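# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR THE EXTENDED COMMON CORRELATED EFFECTS ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract**: Brown, Schmidt, and Wooldridge (2021) showed that an extended pooled common correlated effects (CCEP) estimator is asymptotically normal for fixed $T$, with a variance that reflects estimation of the factor proxies. This paper gives a shorter, self-contained proof under the same assumptions. The covariates are regressed on the estimated proxies and the errors on the population proxies. The two sets of normal equations then give the first-stage effect exactly, so there is no projection matrix to differentiate and no expansion remainder to bound. The argument also corrects a sign in the original variance formula, and a two-period example shows that the correction is necessary.

## 1. Introduction

The CCEP estimator of Pesaran (2006) controls for unobserved factors by partialling cross-sectional averages out of each unit's time series. Westerlund, Petrova, and Norkute (2019) established its asymptotic normality for fixed $T$ when the covariates have a factor structure. Brown, Schmidt, and Wooldridge (2021) [hereafter, BSW (2021)] dropped that structure and allowed a general full-rank matrix of proxies, $\Psi$, estimated by $\hat\Psi$. Their main result, Theorem 4, gives the limiting distribution of the resulting estimator, including the contribution of $\hat\Psi-\Psi$. (A 2026 version of their paper is cited in arXiv:2612.21272. I have not seen it, and all comments here concern the December 2021 text.)

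Their proof is the simplest I know of. It centers the covariates at their sample mean, splits the score into three terms, and removes one term with an auxiliary central limit theorem. It then vectorizes another term and recenters it at the population mean. Finally, it applies the delta method to the residual-making matrix, using a Jacobian quoted from Abadir and Magnus (2005). General two-step theory, as in Newey and McFadden (1994), requires the same differentiation to identify the variance. The traditional CCE method instead expands the difference of two projection matrices and treats the resulting terms one by one.

The proof below replaces those steps with a two-line least squares calculation. The idea is to use *different* regressors for the two parts of the score: $\hat\Psi$ for the covariates and $\Psi$ for the errors. Each residual is orthogonal to its own regressors, so each cross term has $\hat\Psi-\Psi$ as an exact factor. What remains is the law of large numbers, the central limit theorem, and Slutsky's theorem.

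The underlying algebra is classical. Theorem 1 is a regression form of a decomposition of the difference of two projections from least squares perturbation theory; see Wedin (1973), Stewart (1977), and, for one of its two halves, the proof of Theorem 2.1 in Drineas and Ipsen (2018). Replacing the factors by their estimation error after partialling out $\hat\Psi$ has been standard in CCE proofs since Pesaran (2006). The estimator, the assumptions, and the limit theorem belong to BSW (2021). My contribution is the observation that the exact decomposition yields their theorem directly, along with the sign correction.

Section 2 lists the assumptions, and Sections 3 and 4 contain the whole proof. Section 5 translates the variance into the original notation and settles the sign. Section 6 describes when the sign matters, and Section 7 concludes.

## 2. The Model and the Extended CCEP Estimator

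Throughout, $T$ is fixed and $N\to\infty$. The following are Assumptions 1″ and 2′ through 5′ of BSW (2021).

**Assumption 1 (Linear Model)**: With $D$ a nonrandom $T\times r$ matrix, $X_i$ a $T\times k$ matrix, and $u_i$ a $T\times1$ vector,

$$y_i=D\alpha+X_i\beta+u_i.\quad\square \tag{2.1}$$

The error $u_i$ is given no particular form. It may contain factors as well as terms due to heterogeneous slopes.

**Assumption 2 (Factor Proxies)**: The nonrandom $T\times m$ matrix $\Psi$ has rank $m$, and its columns include those of $\mu_X\equiv\mathrm E(X_i)$. $\square$

Write $\Psi^+=(\Psi'\Psi)^{-1}\Psi'$ and $M=I_T-\Psi\Psi^+$, and let $\dot X_i=MX_i$ and $\dot u_i=Mu_i$.

**Assumption 3 (Rank Condition)**: The matrix $A\equiv\mathrm E(\dot X_i'X_i)$ is invertible. $\square$

**Assumption 4 (Exogeneity)**: $\mathrm E(\dot u_i)=0$ and $\mathrm E(\dot X_i'u_i)=0$. $\square$

**Assumption 5 (First-Stage Estimator)**: The columns of $\hat\Psi$ include those of $\bar X=N^{-1}\sum_{i=1}^NX_i$, and $\Delta\equiv\hat\Psi-\Psi$ satisfies

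$$\sqrt N\Delta=N^{-1/2}\sum_{i=1}^NQ_i+o_p(1),\qquad \mathrm E(Q_i)=0.\quad\square \tag{2.2}$$

The vector $q_i$ in BSW (2021) is $\operatorname{vec}(Q_i)$. They assume random sampling and leave the moment conditions implicit. Explicitly, let $(X_i,u_i,Q_i)$ be i.i.d. across $i$, with

$$\mathrm E\left(\|X_i\|^2+\|u_i\|+\|X_i\|\,\|u_i\|+\|\dot X_i'u_i\|^2+\|Q_i\|^2\right)<\infty. \tag{2.3}$$

Their argument uses each of these moments as well.

By (2.2), $\sqrt N\Delta=O_p(1)$. Hence $\hat\Psi\overset p\to\Psi$, and $\hat\Psi$ has rank $m$ with probability approaching one (WPA1). On that event, define $\hat\Psi^+$ and $\hat M$ from $\hat\Psi$ in the same way as $\Psi^+$ and $M$, and let $\ddot X_i=\hat MX_i$. The extended CCEP estimator is

$$\hat\beta=\hat A^{-1}\left(N^{-1}\sum_{i=1}^N\ddot X_i'y_i\right),\qquad \hat A=N^{-1}\sum_{i=1}^N\ddot X_i'X_i. \tag{2.4}$$

Section 4 shows that $\hat A$ is invertible WPA1.

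## 3. An Exact Expression for the First-Stage Effect

For each unit, regress $u_i$ on $\Psi$ and $X_i$ on $\hat\Psi$. With coefficients $c_i=\Psi^+u_i$ and $\hat C_i=\hat\Psi^+X_i$,

$$u_i=\Psi c_i+\dot u_i,\qquad \Psi'\dot u_i=0, \tag{3.1}$$

$$X_i=\hat\Psi\hat C_i+\ddot X_i,\qquad \ddot X_i'\hat\Psi=0. \tag{3.2}$$

**THEOREM 1**: Whenever $\Psi$ and $\hat\Psi$ have rank $m$,

$$\ddot X_i'u_i=\dot X_i'u_i-\left(\hat C_i'\Delta'\dot u_i+\ddot X_i'\Delta c_i\right). \tag{3.3}$$

**Proof**: Substituting from (3.1) and then from (3.2),

$$\ddot X_i'u_i=\ddot X_i'\dot u_i+\ddot X_i'\Psi c_i=X_i'\dot u_i-\hat C_i'\hat\Psi'\dot u_i+\ddot X_i'\Psi c_i.$$

Here $X_i'\dot u_i=\dot X_i'u_i$ because $M$ is symmetric, and the two orthogonality conditions give $\hat\Psi'\dot u_i=\Delta'\dot u_i$ and $\ddot X_i'\Psi=-\ddot X_i'\Delta$. $\square$

## 4. Asymptotic Normality

Since $\sum_{i=1}^N\ddot X_i=N\hat M\bar X=0$, the term $D\alpha$ drops out of (2.4). Summing (3.3) over $i$ therefore gives, whenever $\hat\beta$ exists, the exact equation

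$$\hat A\sqrt N(\hat\beta-\beta)=N^{-1/2}\sum_{i=1}^N\dot X_i'u_i-\hat L(\sqrt N\Delta). \tag{4.1}$$

Here $\hat L$ and its population counterpart $L$ are the linear maps from $T\times m$ matrices $H$ to $\mathbb R^k$ given by

$$\hat L(H)=N^{-1}\sum_{i=1}^N\left(\hat C_i'H'\dot u_i+\ddot X_i'Hc_i\right),\qquad L(H)=\mathrm E\left(C_i'H'\dot u_i+\dot X_i'Hc_i\right), \tag{4.2}$$

with $C_i=\Psi^+X_i$. The expectation holds $H$ fixed, so $L$ is a nonrandom map.

The entries of $\hat A$ and the finitely many coefficients of $\hat L$ are fixed polynomials in the entries of $\hat\Psi$ and $\hat\Psi^+$ and in the sample means of the products $x_{itj}x_{isl}$ and $x_{itj}u_{is}$. Evaluating the same polynomials at $\Psi$, $\Psi^+$, and the population means gives $A$ and $L$. By the law of large numbers and continuity, $\hat A\overset p\to A$ and $\hat L\overset p\to L$. In particular, $\hat\beta$ exists WPA1.

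Because $\sqrt N\Delta=O_p(1)$, we may replace $\hat L$ by $L$ in (4.1) at a cost of $o_p(1)$. Inserting (2.2) and using linearity,

$$\hat A\sqrt N(\hat\beta-\beta)=N^{-1/2}\sum_{i=1}^Ns_i+o_p(1),\qquad s_i\equiv\dot X_i'u_i-L(Q_i). \tag{4.3}$$

The $s_i$ are i.i.d., with mean zero by Assumptions 4 and 5 and finite variance by (2.3). The central limit theorem and Slutsky's theorem now give part (i) of the theorem below.

For part (ii), write out (4.2) as $L(H)=\mathrm E[X_i'S(H)u_i]$, where

$$S(H)=MH\Psi^++(MH\Psi^+)'. \tag{4.4}$$

Since $\mu_X'M=0$ and $M\mathrm E(u_i)=0$, we have $\mu_X'S(H)\mathrm E(u_i)=0$. Therefore

$$L(H)=\mathrm E\left[(X_i-\mu_X)'S(H)u_i\right], \tag{4.5}$$

which vanishes if every element of $X_i$ is uncorrelated with every element of $u_i$. This finishes the proof of both parts.

**THEOREM 2**: Suppose that Assumptions 1 through 5 hold, with random sampling and (2.3).

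(i) With $s_i$ as in (4.3) and $B=\mathrm E(s_is_i')$,

$$\sqrt N(\hat\beta-\beta)=A^{-1}N^{-1/2}\sum_{i=1}^Ns_i+o_p(1)\overset d\to\operatorname{Normal}\left(0,A^{-1}BA^{-1}\right). \tag{4.6}$$

(ii) If also $G\equiv\mathrm E[u_i\otimes(X_i-\mu_X)]=0$, then $B=\operatorname{Var}(\dot X_i'u_i)$, and estimating $\Psi$ has no effect on the limiting distribution. $\square$

## 5. Comparison with the Original Variance Formula

### 5.1. Translating the Notation

Let $K$ be the $T^2\times T^2$ commutation matrix, defined by $K\operatorname{vec}(Z)=\operatorname{vec}(Z')$ for $T\times T$ matrices $Z$. Apply the rule $\operatorname{vec}(UZV)=(V'\otimes U)\operatorname{vec}(Z)$ to (4.5) and then to (4.4):

$$L(Q_i)=G'\operatorname{vec}[S(Q_i)]=G'(I_{T^2}+K)\left[\Psi(\Psi'\Psi)^{-1}\otimes M\right]q_i. \tag{5.1}$$

The right side is exactly the adjustment term in equation (7.17) of BSW (2021). Thus Theorem 2 is their Theorem 4, except that they add this term to $\dot X_i'u_i$ while (4.3) subtracts it. The discrepancy originates in their (7.15), which is the Jacobian of $I_T-M$ rather than of $M$. For the derivative of a projection, see Golub and Pereyra (1973).

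### 5.2. A Two-Period Example

The sign can be checked without Theorem 2. Take $T=2$, $k=m=1$, and $\alpha=0$. Let the $v_i$ be independent standard normals, fix a constant $\rho$, and set

$$X_i=\begin{pmatrix}1\\v_i\end{pmatrix},\quad u_i=\begin{pmatrix}\rho v_i\\v_i^2-1\end{pmatrix},\quad \Psi=\mu_X=\begin{pmatrix}1\\0\end{pmatrix},\quad \hat\Psi=\bar X=\begin{pmatrix}1\\\bar v\end{pmatrix}.$$

This is a model with one factor, $\Psi$, and loading $\rho v_i$. We have $\dot X_i=Q_i=(0,v_i)'$, $\dot u_i=(0,v_i^2-1)'$, $\dot X_i'u_i=v_i^3-v_i$, and $A=1$, so all of the assumptions hold. Also $C_i=1$ and $c_i=\rho v_i$, which gives $L(Q_i)=\rho v_i$.

The matrix $\hat M$ projects onto $(-\bar v,1)'$, so (2.4) can be evaluated directly:

$$\hat\beta-\beta=\frac{\sum_{i=1}^N(v_i-\bar v)(v_i^2-1-\rho\bar vv_i)}{\sum_{i=1}^N(v_i-\bar v)^2}=\frac{\sum_{i=1}^N(v_i-\bar v)(v_i^2-1)}{\sum_{i=1}^N(v_i-\bar v)^2}-\rho\bar v. \tag{5.2}$$

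Since $N^{-1}\sum_i(v_i-\bar v)^2\overset p\to1$ and $\bar v\,N^{-1/2}\sum_i(v_i^2-1)=o_p(1)$,

$$\sqrt N(\hat\beta-\beta)=N^{-1/2}\sum_{i=1}^N\left(v_i^3-v_i-\rho v_i\right)+o_p(1),$$

in agreement with (4.6). Using $\mathrm E(v_i^4)=3$ and $\mathrm E(v_i^6)=15$, the asymptotic variance is $10-4\rho+\rho^2$. The formula with a plus sign gives $10+4\rho+\rho^2$. At $\rho=-1$ it reports 7 when the true value is 15, so the theorem cannot hold in general with the sign as printed.

## 6. Practical Considerations

Adding the adjustment instead of subtracting it replaces $B$ by $B+2(R+R')$, where

$$R=\mathrm E\left[\dot X_i'u_i\,L(Q_i)'\right]. \tag{6.1}$$

The printed variance is therefore correct if and only if $R+R'=0$. This holds when $G=0$. By iterated expectations, it also holds when $\mathrm E(\dot u_i\mid X_i)=0$ and $Q_i$ is a function of $X_i$, as it is when $\hat\Psi$ consists of $\bar X$ and known deterministic columns.

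Assumption 4 does not impose that conditional mean restriction, and $Q_i$ generally depends on $u_i$ when the averages of the outcome are among the proxies. In those cases the sign can matter. The estimated score in equation (8.6) of BSW (2021) inherits the sign from their (7.17) and needs the same change.

## 7. Concluding Remarks

The fixed-$T$ limiting distribution of the extended CCEP estimator follows from the normal equations of two unit-specific regressions. They yield the finite-sample equation (4.1), in which the first-stage error already appears as an explicit factor, and the theorem is obtained by passing to the limit in its coefficients. Vectorization and the commutation matrix are needed only to compare the answer with the earlier formula. Like the original, the theorem allows arbitrary serial correlation and heteroskedasticity, covers heterogeneous slopes whenever Assumption 4 holds, and requires $\Psi$ to have full column rank.
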